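# Learning Diverse Human Preferences with a Black-Box Single-Reward Trainer: The Exact Worst-Case Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

MaxMin-RLHF and related methods look for hidden groups of annotators by running a single-reward trainer repeatedly on regrouped data. We determine how many runs any such method needs in the worst case. In our model, each annotator labels $m$ independently drawn comparisons. A finite reward class $\mathcal R$ is accessible only through a trainer that exactly minimizes any loss that is a sum over comparisons. Fix $m\ge3$, and consider two groups with bounded rewards, minority share $\eta$ and diversity $\rho<1/(2(1-\eta))$. Recovering their rewards from $\mathrm{poly}(\log|\mathcal R|)$ annotators takes $|\mathcal R|^{1/q+o(1)}$ runs, where $q$ is an explicit hypercontractivity constant. For equal groups, $q=1+(m-1)\rho^2$. For $\rho\le1/4$, $q$ has order $1+m\rho^2/\log(1/\eta)$. The lower bound covers EM and every other adaptive way of reweighting or relabeling the data. The matching upper bound holds for every class. We also find the exact exponent for arbitrary populations, where the task is to output a short list that approximates every realizable group of share at least $\eta$.

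## 1. Introduction

Reinforcement learning from human feedback (RLHF) usually fits one reward model to comparisons pooled from many people. Chakraborty et al. (2024) argue that this leaves a minority with an alignment gap that grows with the diversity of the population. Their remedy, MaxMin-RLHF, learns one reward per hidden group by expectation-maximization (EM) and then optimizes for the worst-off group.

The M-step of this procedure is ordinary reward training on a subset of the annotators. This is attractive because it works with any architecture for which a trainer exists. It also means that the remedy is itself a single-reward pipeline, run many times. The argument against one run says nothing about many runs, and the EM procedure comes without a guarantee. We therefore ask:

*How many runs of a single-reward trainer does it take to learn diverse preferences?*

The question matters when each person supplies far too few comparisons to train a personal model. We study it for finite classes, independently drawn comparisons and an exact black-box trainer. Our contributions are as follows.

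**(1) An impossibility result for repeated single-reward training.** We construct two-group instances on which any learner with a subexponential amount of data needs about $|\mathcal R|^{1/q}$ runs (Theorem 1). With fewer runs, it cannot output a policy that serves the minority noticeably better than the unaligned reference model. The learner may use unlimited computation between runs.

**(2) A matching algorithm.** For every class of bounded rewards and fixed $m\ge3$, both rewards can be recovered with $|\mathcal R|^{1/q+o(1)}$ runs (Theorem 2). This gives the exact worst-case exponent in terms of the minority share, the diversity and $m$.

**(3) The exact exponent for arbitrary populations.** Suppose the task is to output a short list that approximates every realizable group of share at least $\eta$. We show that two groups are already the hardest case (Theorem 3). With $K$ such groups and $m\ge2K-1$, the list can be reduced to $K$ rewards. For bounded rewards and comparisons drawn from the reference policy, these yield a near-optimal MaxMin policy (Corollary 1).

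The algorithms use only $\mathrm{poly}(\log|\mathcal R|)$ annotators. The exponential cost therefore comes from training one reward at a time, and not from a shortage of data. Appendix B discusses related work.

## 2. Preliminaries

**Preferences.** Prompts and responses come from finite sets. A comparison $z=(x,y_1,y_2)$ is drawn from a distribution $\mu$. Its label is $o=1$ if $y_1$ is preferred and $o=-1$ otherwise. A *preference model* is a function $g(z)=\mathbb E[o\mid z]\in[-1,1]$. Under the Bradley–Terry model, a reward $r$ gives

$$g_r(z)=\tanh\frac{r(x,y_1)-r(x,y_2)}2 .$$

The total variation distance between the laws of $(z,o)$ under two models is $\mathrm{TV}(g,g')=\frac12\mathbb E_\mu|g-g'|$. Following Chakraborty et al. (2024), the *diversity* of two groups is this distance.

**Annotators.** Each annotator independently receives a hidden group $u$, with preference model $g_u$. The annotator then supplies $m$ independent labeled comparisons. The learner sees which comparisons came from the same person. A group is *realizable* if $g_u=g_r$ for some $r\in\mathcal R$. Throughout, $|\mathcal R|\le e^d$.

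**Definition 1 (Single-reward trainer).** A *call* consists of finitely many comparisons $z_i$ and arbitrary functions $\ell_i:[-1,1]\to\mathbb R$. The trainer returns some

$$r\in\arg\min_{r\in\mathcal R}\sum_i\ell_i\big(g_r(z_i)\big).$$

A *learner* knows $d$ and the numerical parameters of the problem, and accesses $\mathcal R$ only through calls. It may be adaptive and randomized, and it may evaluate returned rewards anywhere at no cost.

The Bradley–Terry loss with any weights and labels is a call. An iteration of hard or soft EM with $K$ groups makes $K$ calls.

**Policies.** Center each reward by setting $\bar r(x,y)=r(x,y)-\mathbb E_{y'\sim\pi_{\rm ref}}r(x,y')$. For $\beta>0$, define

$$F_r(\pi)=\mathbb E_{x,\,y\sim\pi}\,\bar r(x,y)-\beta\,\mathbb E_x\mathrm{KL}(\pi\|\pi_{\rm ref}),\qquad \text{Align-Gap}_u(\pi)=\max_{\pi'}F_{r_u}(\pi')-F_{r_u}(\pi).$$

## 3. An Impossibility Result for Repeated Single-Reward Training

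We first define the constant $q$. We then bound what one call can reveal and deduce the impossibility result.

### 3.1 From Diversity to an Exponent

**Definition 2.** Let $m\ge2$, $\eta\in(0,\frac12]$ and $a\in(0,1)$, and put $a'=\eta a/(1-\eta)$. Let $A$ equal $a$ with probability $\eta$ and $-a'$ otherwise, so that $\mathbb EA=0$. Set

$$\Psi(\theta)=\ln\mathbb E(\cosh\theta+A\sinh\theta)^m .$$

Define $q(m,\eta,a)$ as the smallest $q\ge1$ such that

$$\Psi(\theta)\le\frac mq\ln\cosh(q\theta)\quad\text{for all }\theta\in\mathbb R.\tag{1}$$

Here $\Psi$ is the log-moment generating function of a sum of $m$ signs that share the hidden bias $A$.

**Lemma 1.** *The constant $q$ lies in $(1,m]$ and is continuous in $a$. If $\eta=\frac12$, then $q=1+(m-1)a^2$. If $a\le\frac12$, then*

$$\frac13\Big(1+\frac{ma^2}{\ln(1/\eta)}\Big)\le q\le8\Big(1+\frac{ma^2}{\ln(1/\eta)}\Big).$$

The proof is in Appendix C.

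### 3.2 What One Call Can Reveal

In the hard instance, each reward is specified by a sign vector, and a call ranks sign vectors by a linear function. The true vector can be returned only if it outranks exponentially many random decoys. The next lemma bounds the probability of this event.

**Lemma 2.** *Let $\nu$ be a distribution on $\{\pm1\}^n$ such that*

$$\mathbb E_{f\sim\nu}e^{\langle w,f\rangle}\le\prod_{x=1}^n\cosh(qw_x)^{1/q}\quad\text{for all }w\in\mathbb R^n.\tag{2}$$

*For every $w$ with nonzero coordinates and every $I\in(0,n\ln2)$, some set $H=\{f:\langle w,f\rangle\ge s\}$ satisfies*

$$\mathrm{Unif}(H)\ge\tfrac12e^{-I-2\sqrt I},\qquad \nu(H)\le e^{-(I-2\sqrt I)/q}.$$

**Proof Sketch.** Tilt the uniform distribution along $w$ until the relative entropy is $I$. The log-likelihood ratio concentrates, which gives the first bound. Markov's inequality and (2) give the second. See Appendix C.

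### 3.3 The Impossibility Result

**Theorem 1.** *Let $d$ exceed an absolute constant, and let $q=q(m,\eta,a)$. There is a random instance with $|\mathcal R|\le e^d$, rewards bounded by $\operatorname{artanh}a$, and two realizable groups of shares $\eta,1-\eta$ and diversity $a/(2(1-\eta))$, with the following property.*

*Suppose a learner sees at most $e^{\sqrt d}$ labeled comparisons, makes at most $Q$ calls, and outputs at most $e^d$ preference models and policies. With probability at least*

$$1-\frac2d-2Q\exp\Big(-\frac{d-12\sqrt d}{q}\Big),$$

*every output model $\hat g$ and every output policy $\hat\pi$ fail the minority group $1$:*

$$\mathrm{TV}(\hat g,g_1)\ge\frac a2-\frac1{\sqrt d},\qquad \text{Align-Gap}_1(\hat\pi)\ge\text{Align-Gap}_1(\pi_{\rm ref})-\frac{2\operatorname{artanh}a}{\sqrt d}.$$

**Proof Sketch.** The two groups disagree along a random sign vector, and their preferences cancel in the pooled data. By Hölder's inequality, the posterior of this vector satisfies (2). Lemma 2 then shows that deleting the true rewards from the class is unlikely to change any answer of the trainer. See Appendix D.

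**Remark (comparisons per annotator).** The theorem is uniform in $m$. For $a\le\frac12$, Lemma 1 shows that success with $\mathrm{poly}(d)$ calls requires

$$m=\Omega\Big(\frac{d\,\ln(1/\eta)}{a^2\ln d}\Big).$$

For fixed $\eta$, this is within a logarithmic factor of the $O(d/a^2)$ comparisons that suffice to train a personal model to accuracy $a/4$.

**Remark (a single policy).** If $\eta<\frac12$, the minority in this instance has the larger gap at $\pi_{\rm ref}$. Mixing in a small amount of its optimal policy lowers the worst gap by a constant. The theorem therefore also obstructs minimizing $\max_u\text{Align-Gap}_u$. It gives no lower bound for maximizing $\min_uF_{r_u}$, because $\pi_{\rm ref}$ is optimal for that objective on this instance.

**Remark (inexact cancellation).** Fix $m,\eta,a$ and let $N$ be the number of annotators. The exponent $1/q$ persists if the true minority share differs from $\eta$ by $o(\sqrt{d/N})$. This is also proved in Appendix D.

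## 4. Sample and Enumerate: A Matching Possibility

In this section all parameters other than $d$ are fixed, and $d\to\infty$. Every $o(1)$ is uniform over classes, comparison distributions and populations.

We associate with each reward a *test* $f_r(z)\in\{\pm1\}$, which is a known function of $z$ and $g_r(z)$. We then take a pool of annotators with a known probability distribution on it. Each annotator $h$ in the pool gets a *score* $Y_r(h)$, which is a known affine function of the values of $f_r$ on the pool's comparisons. Maximizing a sum of scores over $r$ is thus one call. We call $f_r$ *informative* if $\mathbb E_{\rm pool}e^{Y_r}>1+\tau$.

> **Algorithm 1: Sample and Enumerate**
>
> **Input:** a pool, scores $Y_r$, parameters $J$ and $\tau$, and a budget of calls.
>
> Repeat until the budget is spent:
> 1. Draw $k$ uniformly from $\{1,\dots,J\}$. Draw $h_1,\dots,h_k$ independently from the pool.
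> 2. Use the trainer to list, one at a time, the tests with $\sum_iY_r(h_i)\ge d$.
> 3. If a listed test is informative, return it.

**Lemma 3.** *Fix $p>1$, $\gamma,b>0$ and $\zeta\in(0,1)$. Suppose the pool has $\mathrm{poly}(d)$ annotators, $|Y_r|\le b$ for all $r$, and some $r^*\in\mathcal R$ satisfies*

$$\mathbb E_{\rm pool}e^{Y_{r^*}/p}\ge1+\gamma.$$

*Set $J=\lceil2(d+b)/\ln(1+\gamma)\rceil$ and $\tau=\frac\zeta3\ln(1+\gamma)$. With a budget of $e^{d/p+2\zeta d}$ calls, Algorithm 1 returns an informative test with probability $1-o(1)$.*

**Proof Sketch.** The test of $r^*$ passes the threshold about once in $e^{d/p}$ trials. In that trial, many uninformative tests may outrank it, which is why we enumerate. Averaged over all trials, few uninformative tests pass, so enumeration costs little. See Appendix E.

**Theorem 2 (Two groups).** *Fix $m\ge3$, $\eta\in(0,\frac12]$, $B,\zeta>0$, and $\rho>0$ with $a:=2(1-\eta)\rho<1$. Let $q=q(m,\eta,a)$. Suppose all rewards in $\mathcal R$ are bounded by $B$, and the population has two realizable groups of shares $\eta,1-\eta$ and diversity at least $\rho$.*

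*There is a learner that uses $O(d^3)$ annotators and at most $e^{(1/q+\zeta)d}$ calls. With probability $1-o(1)$, it returns two rewards whose preference models are within $o(1)$ of $g_1,g_2$ in total variation, up to order.*

**Proof Sketch.** We estimate the pooled preference model and reweight annotators so that the pooled labels look like fair coins. Algorithm 1 then finds a statistic whose mean differs between the groups. Three moments of this statistic and two more calls recover the rewards. See Appendix F.

**Remark.** Let $B\ge\operatorname{artanh}a$, and fix an accuracy in $(0,a/2)$. Let $Q^*(d)$ be the least number of calls with which some learner achieves this accuracy on every such instance, with probability $2/3$ and at most $e^{\sqrt d}$ labeled comparisons. Theorems 1 and 2 give

$$\lim_{d\to\infty}\frac{\ln Q^*(d)}{d}=\frac1{q\big(m,\eta,2(1-\eta)\rho\big)}.$$

For equal groups, the limit is $1/(1+(m-1)\rho^2)$.

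The next theorem needs no bound on the number of groups and no separation between them. Groups other than the ones to be recovered may have arbitrary preference models.

**Theorem 3 (Arbitrary populations).** *Fix $m\ge2$, $\eta\in(0,\frac12]$, $\varepsilon\in(0,\frac12)$ and $\zeta>0$. Let $q=q(m,\eta,2\varepsilon)$.*

*There is a learner that uses $O(d^2)$ annotators and at most $e^{(1/q+\zeta)d}$ calls, and outputs a list of preference models whose length is bounded independently of $d$. With probability $1-o(1)$, every realizable group of share at least $\eta$ is within total variation $\varepsilon$ of a listed model.*

*Conversely, for large $d$, no learner achieves this accuracy on all instances with probability $2/3$ using $e^{(1/q-\zeta)d}$ calls. This holds even with $e^{\sqrt d}$ labeled comparisons and a list of length $e^d$.*

**Proof Sketch.** We maintain a partition of the comparisons. Suppose a large group is far from every function that is constant on the cells. Thresholding its model at the cell medians gives a balanced test. By convexity, the two-group population is the least favorable one for this test. Algorithm 1 therefore finds a useful refinement, and only a bounded number of refinements can occur. See Appendix G.

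**Corollary 1 (MaxMin alignment).** *Suppose the population consists of $K\ge2$ realizable groups of share at least $\eta$, and $m\ge2K-1$. With the resources of Theorem 3, a learner can return $K$ rewards such that, with probability $1-o(1)$, every group is within total variation $5\varepsilon$ of a returned reward, and conversely.*

*Suppose also that rewards are bounded by $B$, and that $\mu$ draws a prompt and then two responses from $\pi_{\rm ref}$, conditioned to be distinct. Then the policy that maximizes $\min_uF_{r_u}$ for the returned rewards is $O_{B,\beta}(\varepsilon)$-optimal for the true rewards. The same holds for minimizing $\max_u\text{Align-Gap}_u$.*

The proof is in Appendix H.

## 5. Conclusions

Repeated single-reward training can learn diverse preferences from a few comparisons per person. In the worst case, the number of runs is a fixed power of the size of the reward class, and we have determined that power. A polynomial guarantee for EM over general reward classes must therefore use an assumption beyond realizability, group size and diversity.

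The lower bound uses a random class. It does not cover annotators who answer shared questions, losses that couple several comparisons, or methods that inspect the model's features. The upper bounds have large constants and serve to establish the exponent.

## Appendix A. Notations

| Notation | Description |
|---|---|
| $z,\ o$ | comparison and its label |
| $g_r,\ g_u$ | preference model of a reward and of a group |
| $d$ | upper bound on the logarithm of the size of $\mathcal R$ |
| $m,\ N,\ Q$ | comparisons per annotator, annotators, calls |
| $\eta,\ \rho$ | minority share, diversity |
| $A,\ a',\ \Psi,\ q$ | quantities in Definition 2 |
| $\mathbb E_u$ | average over the hidden group |

Inner products and norms of functions of $z$ are taken under $\mu$. On $\mathbb R^n$ the inner product is the usual one.

## Appendix B. Related Works

**Diverse preferences.** Chakraborty et al. (2024) supply the diversity measure, the alignment gap and the EM pipeline that motivate our question. Chidambaram et al. (2024) combine EM with direct preference optimization. Siththaranjan et al. (2024) and Gölz et al. (2025) study what is lost by pooling. Park et al. (2024) give statistical guarantees for general classes using joint estimation across users. Ge et al. (2026) identify populations of linear utilities from two chosen comparisons per voter. Aiyer and Shao (2026) count the repeated comparisons needed to rank by average utility. Our results concern a different resource, the number of single-reward fits.

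**Mixtures from small batches.** Efficient algorithms for linear regression use moments of explicit features (Kong et al., 2020; Jain et al., 2023; Diakonikolas et al., 2025). Ghosh et al. (2020) analyze alternating clustering from a warm start. Cancellation between components is a known source of hardness in sparse mixed regression (Arpino and Venkataramanan, 2023). The list formulation follows list-decodable learning (Charikar et al., 2017).

**Oracle complexity.** Hazan and Koren (2016) determine the power of optimization oracles in online learning. Golowich et al. (2024) and Rohatgi and Foster (2025) study which regression oracles suffice for reinforcement learning. These works are the closest in spirit. We know of no earlier determination of the exponent for learning hidden groups.

**Techniques.** Condition (1) is a hypercontractive inequality of the kind studied by Bonami (1970) and Ahlswede and Gács (1976). Algorithm 1 combines random subsampling (Fischler and Bolles, 1981) with enumeration by constrained optimization (Lawler, 1972). The partition argument is the energy increment used in weak regularity and multicalibration (Frieze and Kannan, 1999; Hébert-Johnson et al., 2018).

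## Appendix C. Preliminary Results

We use three published results.

- **Bonami (1970).** Let $s$ be a uniform sign, $1\le q\le m$ and $a^2\le(q-1)/(m-1)$. Then $\|x+ays\|_m\le\|x+ys\|_q$ for all real $x,y$.
- **Kearns and Saul (1998); Berend and Kontorovich (2013).** A centered Bernoulli$(\eta)$ variable $\xi$ satisfies $\ln\mathbb Ee^{s\xi}\le\frac{s^2(1-2\eta)}{4\ln((1-\eta)/\eta)}$ for all real $s$. At $\eta=\frac12$ the bound is read as $s^2/8$.
- **Vandermeulen and Scott (2019).** Among mixing measures with at most $K$ components, the law of $2K-1$ conditionally i.i.d. observations determines the mixing measure.

**Proof of Lemma 1.** For $\theta\ne0$, the function $q\mapsto q^{-1}\ln\cosh(q\theta)$ is strictly increasing. Jensen's inequality gives

$$(\cosh\theta+A\sinh\theta)^m\le\cosh(m\theta)+A\sinh(m\theta),$$

so (1) holds with $q=m$. Comparing second derivatives at zero gives $q\ge1+(m-1)\mathbb EA^2>1$. For $\eta=\frac12$, Bonami's inequality shows that this lower bound is attained.

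Since $a\ge a'$ and $\mathbb EA=0$, all moments of $A$ are nonnegative. Hence $\Psi(\theta)\ge\Psi(-\theta)$ for $\theta\ge0$, and only positive $\theta$ matter in (1).

*Continuity.* For $p<q$, a strict violation of (1) with exponent $p$ persists under small changes of $a$. For $p>q$, consider

$$\frac{(m/p)\ln\cosh(p\theta)-\Psi(\theta)}{\tanh^2\theta}.$$

This extends to a jointly continuous function of $\theta\in[0,\infty]$ and $a$. At the given $a$, it is positive on $(0,\infty)$. It is at least $m(p-q)/2$ at zero and at least $m(1/q-1/p)\ln2$ at infinity. By compactness it stays positive for nearby $a$. The two statements prove continuity.

*Lower estimate.* Put $L=\ln(1/\eta)$ and $q_0=1+ma^2/L$. For $\theta>0$, Jensen's inequality and (1) give

$$-L+ma\theta\le\Psi(\theta)\le mq\theta^2/2.$$

Taking $\theta=2L/(ma)$ gives $q\ge ma^2/(2L)$. Together with $q\ge1$, this yields $q\ge q_0/3$.

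*Upper estimate.* The logarithmic mean is increasing in each argument, so $\frac{1-2\eta}{\ln((1-\eta)/\eta)}\le\frac{1-\eta}L$. Since $A=a\xi/(1-\eta)$, the Kearns–Saul inequality gives $\ln\mathbb Ee^{sA}\le a^2s^2/(2L)$. Therefore

$$\Psi(\theta)\le m\ln\cosh\theta+\ln\mathbb Ee^{mA\tanh\theta}\le mq_0\theta^2/2.$$

Take $p=8q_0$. Because $\ln\cosh x\ge x^2/5$ on $[0,4]$, inequality (1) holds with exponent $p$ when $p\theta\le4$. When $p\theta>4$ and $a\le\frac12$,

$$\frac{\Psi(\theta)}m\le\ln\big(\cosh\theta+\tfrac12\sinh\theta\big)\le\theta-\frac{1-e^{-8/p}}4\le\theta-\frac1p\le\frac{\ln\cosh(p\theta)}p.\qquad\square$$

**Proof of Lemma 2.** For $\lambda>0$, put

$$\Lambda(f)=\lambda\langle w,f\rangle-\sum_x\ln\cosh(\lambda w_x).$$

Let $P_\lambda$ have density $e^\Lambda$ with respect to the uniform distribution. Under $P_\lambda$, the mean of $\Lambda$ is $\sum_xk(\lambda|w_x|)$, where

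$$k(s)=s\tanh s-\ln\cosh s=\int_0^sv\operatorname{sech}^2v\,dv\ge\tfrac12s^2\operatorname{sech}^2s.$$

This mean increases continuously from $0$ to $n\ln2$, so we can choose $\lambda$ to make it $I$. The variance of $\Lambda$ is then $\sum_x(\lambda w_x)^2\operatorname{sech}^2(\lambda w_x)\le2I$. By Chebyshev's inequality, $P_\lambda(|\Lambda-I|\le2\sqrt I)\ge\frac12$.

Take $H=\{\Lambda\ge I-2\sqrt I\}$. Changing measure on the preceding event gives $\mathrm{Unif}(H)\ge\frac12e^{-I-2\sqrt I}$. By (2), $\mathbb E_\nu e^{\Lambda/q}\le1$, and Markov's inequality gives the bound on $\nu(H)$. $\square$

## Appendix D. Proof of Theorem 1

**The instance.** Take $n=\lceil e^{3\sqrt d}\rceil$ equally likely prompts, responses $y\in\{\pm1\}$ and a uniform $\pi_{\rm ref}$. Each comparison shows both responses. We orient it as $(x,+1,-1)$ and identify it with $x$.

Draw $M=\lfloor e^d/2\rfloor$ independent uniform vectors in $\{\pm1\}^n$. Call the first $f^*$ and the others *decoys*. For each vector $f$, the class contains the two rewards

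$$\operatorname{artanh}(a)\,yf(x)\qquad\text{and}\qquad-\operatorname{artanh}(a')\,yf(x).$$

Their preference models are $af$ and $-a'f$. The minority has $g_1=af^*$ and the majority has $g_2=-a'f^*$. The diversity is $(a+a')/2=a/(2(1-\eta))$.

For each of the two types of reward, the loss of a call is affine in $f$. The trainer finds the best vector of each type, breaking ties lexicographically. It returns the better of the two rewards, preferring the first type in a tie. A sufficiently small perturbation shows that each of the two orderings of the cube is the strict ordering by some $\langle w,f\rangle$ with all $w_x\ne0$.

**The posterior.** All observed prompts are distinct except with probability at most $e^{-\sqrt d}$. Condition on distinct prompts $x_{hj}$, and put $X_{hj}=o_{hj}f^*(x_{hj})$. Given the groups, these are independent signs with means $A_h$, where the $A_h$ are independent copies of $A$. The law of the array $X$ does not depend on $f^*$.

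It follows that the labels are uniform and independent of $X$. Given the data, $f^*(x_{hj})=o_{hj}X_{hj}$ with $X$ still following its original law. The unobserved coordinates of $f^*$ are independent uniform signs.

For one annotator, Hölder's inequality and (1) give

$$\mathbb Ee^{\sum_jw_jX_{hj}}=\mathbb E\prod_{j=1}^m(\cosh w_j+A\sinh w_j)\le\prod_je^{\Psi(w_j)/m}\le\prod_j\cosh(qw_j)^{1/q}.$$

An unobserved coordinate contributes $\cosh w_x\le\cosh(qw_x)^{1/q}$. Hence the posterior $\nu$ of $f^*$ satisfies (2).

**The decoys meet every large halfspace.** Halfspaces have VC dimension $n+1$, so they cut out at most $2^{(n+1)^2}$ subsets of the cube. By a union bound, except with probability $e^{-n}$, every halfspace of uniform measure at least $2(n+1)^2/(M-1)$ contains a decoy. For large $d$, this threshold is at most $e^{-d+7\sqrt d}$.

Apply Lemma 2 with $I=d-10\sqrt d$. For every $w$ with nonzero coordinates, the resulting set $H(w)$ then contains a decoy, and

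$$\nu(H(w))\le e^{-(d-12\sqrt d)/q}.$$

**Deleting the true rewards.** Run the learner on the same data and random seed, but with a trainer whose class contains only the decoy rewards. Its calls determine at most $2Q$ vectors $w$. These are functions of the data, the decoys and the seed. Conditional on all three, $f^*$ has law $\nu$.

Except with probability $2Qe^{-(d-12\sqrt d)/q}$, the vector $f^*$ therefore lies in none of the sets $H(w)$. In that case a decoy outranks it for both types in every call. By induction over the calls, the real run equals the decoy run.

**The outputs.** The outputs of the decoy run are independent of the unobserved coordinates of $f^*$. At each such coordinate, $|af^*(x)-\hat g(x)|$ has mean at least $a$, and $f^*(x)\mathbb E_{\hat\pi}[y\mid x]$ has mean zero. The observed coordinates are at most a fraction $e^{-2\sqrt d}$ of all coordinates.

Apply Hoeffding's inequality with deviation $d^{-1/2}$ and take a union bound over the outputs. Except with probability $2e^{d-n/(2d)}$, all outputs satisfy

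$$\mathrm{TV}(\hat g,g_1)\ge\frac a2-\frac1{\sqrt d},\qquad F_{r_1}(\hat\pi)\le\frac{2\operatorname{artanh}a}{\sqrt d}.$$

Since $F_{r_1}(\pi_{\rm ref})=0$, these are the claimed inequalities. The failure probabilities that do not involve $Q$ sum to at most $2/d$. $\square$

**Inexact cancellation.** Suppose the minority share is $\eta+\delta$ while the rewards stay the same. By Hoeffding's lemma, the likelihood ratio of the $N$ group labels has $L^k$ norm at most $e^{kN\delta^2/(2\eta^2)}$. Hölder's inequality then bounds the new posterior by

$$\nu'(H)\le\nu(H)^{1-1/k}\,e^{kN\delta^2/(2\eta^2)}.$$

The rest of the proof is unchanged. If $N\delta^2=o(d)$, letting $k$ grow slowly preserves the exponent.

## Appendix E. Proof of Lemma 3

**Enumeration.** Let the pool contain $D=\mathrm{poly}(d)$ comparisons. Both the total score and informativeness depend only on the pattern of $f_r$ on these comparisons. We list one reward per pattern.

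Search the binary tree of partial patterns depth first. At each node, one call maximizes the total score subject to the partial pattern, which we enforce with large penalties. Prune the node if the pattern is infeasible or the maximum is below $d$. Every surviving node leads to a listed pattern. A trial therefore costs one call, plus at most $2D$ calls per listed pattern.

**Uninformative tests.** For large $d$ we have $\tau J\le\zeta d$. By Markov's inequality, an uninformative test passes the threshold in a given trial with probability at most

$$(1+\tau)^Je^{-d}\le e^{\zeta d-d}.$$

Thus at most $e^{\zeta d}$ uninformative tests pass per trial in expectation.

**The test of $r^*$.** Write $Y=Y_{r^*}$ and $Z=\mathbb Ee^{Y/p}\ge1+\gamma$. This test is informative, since $\mathbb Ee^Y\ge Z^p>1+\tau$.

Tilt the pool by $e^{Y/p}/Z$. By convexity of the log-moment generating function, the tilted mean of $Y$ is at least $p\ln Z\ge\ln(1+\gamma)$. Let $S_k$ be the sum of $k$ independent scores, and let $T$ be the first $k$ with $S_k\ge d$. Then $S_T\le d+b$. By Wald's identity and Markov's inequality, $T\le J$ has tilted probability at least $\frac12$. Undoing the tilt gives

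$$\Pr(T\le J)=\mathbb E_{\rm tilt}\big[Z^Te^{-S_T/p}\,\mathbf 1\{T\le J\}\big]\ge\tfrac12e^{-(d+b)/p}.$$

The trial length is uniform and independent of the scores. So $r^*$ passes a trial with probability at least $e^{-(d+b)/p}/(2J)$.

With probability $1-o(1)$, it passes within $\lceil dJe^{(d+b)/p}\rceil$ trials. By Markov's inequality, the cost up to the first informative test is at most $\mathrm{poly}(d)\,e^{d/p+\zeta d}$ with probability $1-o(1)$. This is within the budget. $\square$

## Appendix F. Proof of Theorem 2

The following choices are used here and in Appendix G. Take $p\in(1,q)$ close to $q$. By Definition 2 and the proof of Lemma 1, there is $\theta>0$ such that, with $\lambda=p\theta$,

$$e^{\Psi(\theta)}>(\cosh\lambda)^{m/p}.\tag{3}$$

We invoke Lemma 3 a bounded number of times. Taking $p$ close enough to $q$, and the lemma's $\zeta$ small enough, gives the stated budgets.

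Every batch consists of $d^2$ fresh annotators. By Hoeffding's inequality, the empirical means of $e^{O(d)}$ uniformly bounded functions are all within $O(d^{-1/2})$ of their expectations, except with probability $e^{-d}$. We work on these events.

Let group 1 have share $\eta$. Put $\Delta=g_1-g_2$ and $\bar g=\eta g_1+(1-\eta)g_2$. Then $g_u=\bar g+\xi_u\Delta$, where $\xi_1=1-\eta$ and $\xi_2=-\eta$. Also $\|g_1-\bar g\|_1\ge a$.

**Step 1: estimate the pooled model.** We use the method of Frank and Wolfe (1956). Start from $c_0=0$. At step $k$, one call on a fresh batch finds the model $g^{(k)}$ that maximizes the empirical mean of $(o-c_k(z))g_r(z)$. Set

$$c_{k+1}=c_k+\frac{g^{(k)}-c_k}{k+1}.$$

Let $E_k=\|c_k-\bar g\|_2^2$. Since $\bar g$ is a convex combination of models in the class, $\langle\bar g-c_k,g^{(k)}-c_k\rangle\ge E_k-O(d^{-1/2})$. Expanding the square gives

$$(k+1)E_{k+1}\le kE_k+O(d^{-1/2})+\frac4{k+1}.$$

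Thus $c=c_d$ satisfies $\|c-\bar g\|_2=o(1)$. Being an average of models in the class, it also satisfies $|c|\le\tanh B<1$.

**Step 2: separate the groups.** We seek a bounded function $\phi$ with $|\langle\Delta,\phi\rangle|$ at least a positive constant. The first candidate is $\phi_0=-c/(1-c^2)$. It works unless $|\langle\Delta,\phi_0\rangle|\le\sigma$, where $\sigma$ is a small constant chosen below. We now construct a second candidate that works in that case.

Take a fresh pool, and give each annotator probability proportional to

$$W=\prod_{j=1}^m\frac1{1+o_jc(z_j)}.$$

These weights are bounded above and below by positive constants. Use the tests $f_r=\operatorname{sign}(g_r-c)$, with $\operatorname{sign}0=1$, and the scores

$$Y_r=\sum_{j=1}^m\big[\lambda o_jf_r(z_j)-\ln\cosh\lambda\big].$$

For $|t|\le1$ and any test $f$, put $\phi_{f,t}=(tf-c)/(1-c^2)$. Summing over the two labels gives

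$$\mathbb E\Big[\frac{1+tof(z)}{1+oc(z)}\,\Big|\,u\Big]=1+\langle g_u-c,\phi_{f,t}\rangle=1+\xi_u\langle\Delta,\phi_{f,t}\rangle+o(1).\tag{4}$$

With $t=0$, this shows that $1-o(1)\le\mathbb EW\le1+O(\sigma)+o(1)$.

Let $r^*$ be the reward of group 1, and let $f^*$ be its test. Then

$$a_1:=(1-\eta)\Big\langle\Delta,\frac{f^*}{1-c^2}\Big\rangle=\mathbb E\frac{|g_1-c|}{1-c^2}+o(1)\ge a-o(1).$$

Applying (4) with $t=\tanh\theta$ gives

$$(\cosh\lambda)^{m/p}\,\mathbb E\big[We^{Y_{r^*}/p}\big]=\mathbb E\Big(\cosh\theta+\frac{a_1}aA\sinh\theta\Big)^m+O(\sigma)+o(1).$$

The moments of $A$ are nonnegative, so the expectation on the right is at least $e^{\Psi(\theta)}-o(1)$. By (3), for small enough $\sigma$ the hypothesis of Lemma 3 holds with a constant $\gamma>0$.

Algorithm 1 therefore returns an informative test $f$. Put $t=\tanh\lambda$, so that its score satisfies $e^Y=\prod_j(1+to_jf(z_j))$. By (4) and $\mathbb EW\ge1-o(1)$,

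$$\mathbb E_u\big(1+\xi_u\langle\Delta,\phi_{f,t}\rangle\big)^m\ge1+\tau-o(1).$$

Hence $|\langle\Delta,\phi_{f,t}\rangle|$ is at least a positive constant, and $\phi_{f,t}$ is the second candidate. The learner runs this search with its fixed budget in either case.

**Step 3: recover the rewards.** For a candidate $\phi$, let $s_u=\langle g_u,\phi\rangle$. For $k\le3$,

$$\mathbb E\prod_{j\le k}o_j\phi(z_j)=\mathbb E_us_u^k.$$

Estimate these moments on a fresh batch, and choose the candidate with the larger estimated variance of $s_u$. This variance is bounded away from zero. The atoms and weights of a bounded two-point distribution with such a variance are uniformly continuous functions of its first three moments. We thus obtain them within $o(1)$, up to order.

With the estimates inserted, the target

$$V=\frac{o_1\phi(z_1)-s_2}{\eta\,(s_1-s_2)}\;o_2$$

is bounded and satisfies $\mathbb E[V\mid z_2]=g_1(z_2)+o(1)$. One least-squares call on a fresh batch returns $r$ with $\|g_r-g_1\|_2=o(1)$. Exchanging the groups, and their weights, recovers $g_2$. $\square$

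## Appendix G. Proof of Theorem 3

**Lower bound.** Apply Theorem 1 with $a$ slightly larger than $2\varepsilon$, and use the continuity of $q$.

**The learner.** Put $a=2\varepsilon$ and choose $p,\theta,\lambda$ as in (3). Let $\sigma>0$ be a small constant.

The learner works in rounds. In each round it attaches a new independent variable $v\sim\mathrm{Unif}[0,1]$ to every comparison. We regard these variables as part of $z$. The learner maintains a finite partition $\mathcal P$, initially trivial, which depends only on the variables of earlier rounds.

A *grid function* $\kappa$ is constant on each cell of $\mathcal P$, with values in $\sigma^2\mathbb Z\cap[-2,2]$. In each round, draw a fresh pool with the uniform distribution. For each grid function $\kappa$ and each $\ell\in\{\lambda,-4\sigma\}$, run Algorithm 1 with

$$f_r=\operatorname{sign}(g_r+\sigma v-\kappa),\qquad Y_r=\sum_{j=1}^m\big[\ell o_jf_r(z_j)-\ln\cosh\ell-o_j\bar f_r(z_j)\tanh\ell\big].$$

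Here $\bar f_r$ is the average of $f_r$ over the pool's comparisons in the same cell. It is linear in the values of $f_r$, so the scores are affine as required.

If some run returns an informative test, refine $\mathcal P$ by one such test and start a new round. Otherwise, output all grid functions, each averaged over the auxiliary variables and clipped to $[-1,1]$. Neither operation increases the $L^1$ distance to any $g_u$.

The constants $\sigma,\gamma,\tau$ below do not depend on $\mathcal P$. While the number of cells is bounded, the pool average of $|\bar f_r-\mathbb E[f_r\mid\mathcal P]|$ is $o(1)$ uniformly in $r$. The scores are bounded and Lipschitz in $\bar f_r$. Up to $o(1)$ errors, we may therefore use population expectations and take $\bar f_r=\mathbb E[f_r\mid\mathcal P]$.

**The learner does not stop too early.** Suppose a realizable group $1$ has share at least $\eta$, and $\|g_1-\kappa\|_1>a$ for every grid function $\kappa$.

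On each cell of positive measure, $g_1+\sigma v$ has a density bounded by $1/\sigma$. Choose $\kappa$ within $\sigma^2$ of its median on each cell, and let $f^*$ be the resulting test of group 1. Then $|\bar f^*|\le2\sigma$.

Write $a_u=\langle g_u,f^*\rangle$ and $\bar a=\mathbb E_ua_u$. We have

$$a_1=\mathbb E|g_1+\sigma v-\kappa|-\sigma\,\mathbb E[vf^*]+\mathbb E[\kappa\bar f^*]\ge a-6\sigma.$$

Let $Y$ be the score of $f^*$. There are two cases.

*Case 1: $\bar a\ge-8\sigma$.* The function $\chi(x)=(\cosh\theta+x\sinh\theta)^m$ is convex and increasing on $[-1,1]$. Bound it below by its tangent at $a$ on a mass $\eta$ taken from group 1, and by its tangent at $-a'$ on the remaining mass. This gives

$$\mathbb E_u\chi(a_u)\ge e^{\Psi(\theta)}+\eta(a_1-a)\big(\chi'(a)-\chi'(-a')\big)+\bar a\,\chi'(-a')\ge e^{\Psi(\theta)}-O(\sigma).$$

With $\ell=\lambda$,

$$\mathbb Ee^{Y/p}\ge e^{-2m\sigma}(\cosh\lambda)^{-m/p}\,\mathbb E_u\chi(a_u).$$

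By (3), this exceeds $1$ by a constant if $\sigma$ is small enough.

*Case 2: $\bar a<-8\sigma$.* With $\ell=-4\sigma$,

$$\mathbb EY\ge m(32\sigma^2-8\sigma^2-8\sigma^2)=16m\sigma^2.$$

Jensen's inequality gives $\mathbb Ee^{Y/p}\ge e^{16m\sigma^2/p}$.

In both cases Lemma 3 applies with a fixed $\gamma>0$. The round therefore produces a refinement with probability $1-o(1)$.

**The number of rounds is bounded.** Let $f$ be a returned test with score $Y$, and put $t=\tanh\ell$. Let $\mathcal P'$ be the refined partition, and set

$$\delta_u=\big\|\mathbb E[g_u\mid\mathcal P']-\mathbb E[g_u\mid\mathcal P]\big\|_2\le1.$$

Each comparison contributes the positive factor $(1+tof)e^{-to\bar f}$ to $e^Y$. Since $f-\bar f$ has mean zero on each cell,

$$\mathbb E\big[(1+tof)e^{-to\bar f}\mid u\big]=\mathbb E\big[(1+to\bar f)e^{-to\bar f}\mid u\big]+t\big\langle g_u,(f-\bar f)\cosh(t\bar f)\big\rangle.$$

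The first term is at most $1$. The function $(f-\bar f)\cosh(t\bar f)$ is $\mathcal P'$-measurable, has mean zero on each cell of $\mathcal P$, and has $L^2$ norm at most $2$. So the second term is at most $2\delta_u$. Informativeness now implies

$$1+\tau-o(1)\le\mathbb E_u(1+2\delta_u)^m\le1+3^m\,\mathbb E_u\delta_u.$$

The energy $\mathbb E_u\|\mathbb E[g_u\mid\mathcal P]\|_2^2$ lies in $[0,1]$. Each refinement increases it by $\mathbb E_u\delta_u^2\ge\tau^2/(4\cdot9^m)$. The learner may therefore stop after at most $4\cdot9^m/\tau^2+1$ rounds. The numbers of cells, grid functions and batches are all bounded independently of $d$. $\square$

## Appendix H. Proof of Corollary 1

**Reducing the list.** Let $\mathcal P$ be the final partition in Appendix G. Each $g_u$ is within $2\varepsilon$ in $L^1$ of a function that is constant on cells. Conditional expectation is an $L^1$ contraction, so $c_u=\mathbb E[g_u\mid\mathcal P]$ satisfies $\|g_u-c_u\|_1\le4\varepsilon$.

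Record only the cell and the label of each comparison. An annotator's record is then a mixture of at most $K$ i.i.d. laws on an alphabet of bounded size. The mixing measures with $K$ possibly equal atoms, each of weight at least $\eta$, form a compact set. The map from the mixing measure to the law of the record is continuous. It is injective by the theorem of Vandermeulen and Scott, so its inverse is uniformly continuous.

A minimum-distance fit on a fresh batch thus recovers the mixing measure within $o(1)$ in Wasserstein distance. Because all weights are at least $\eta$, it also recovers the set $\{c_u\}$ within $o(1)$ in $L^1$ Hausdorff distance.

For each estimate $\hat c$, make one call that minimizes the empirical $L^1$ distance to $\hat c$ on a fresh batch. If $\hat c$ is within $o(1)$ of $c_u$, the returned model is within $4\varepsilon+o(1)$ of $\hat c$ in $L^1$. It is therefore within total variation $4\varepsilon+o(1)$ of $g_u$.

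**From rewards to policies.** By the minimax theorem and strict concavity, the optimizer of either objective has the form $\pi\propto\pi_{\rm ref}e^{r/\beta}$, where $r$ is a convex combination of the rewards involved. The same holds for each group's own optimal policy. All these policies satisfy $\pi/\pi_{\rm ref}\le e^{2B/\beta}$.

The reward margin equals $2\operatorname{artanh}g_r$, whose derivative in $g_r$ is at most $2\cosh^2B$. For every such policy and all $r,r'\in\mathcal R$,

$$|F_r(\pi)-F_{r'}(\pi)|\le e^{2B/\beta}\,\mathbb E_{x,\,y\sim\pi_{\rm ref}}|\bar r-\bar r'|\le4e^{2B/\beta}\cosh^2(B)\,\mathrm{TV}(g_r,g_{r'}).$$

The true and estimated objectives thus differ by $O_{B,\beta}(\varepsilon)$ on a set that contains both optimizers, which proves the claim. $\square$
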